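# Preconditioning Thresholds for Compressed-Momentum Error Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed-momentum error feedback keeps its buffer below $b=(1-\beta_1)/(1-\gamma)$ times the gradient bound, whatever the matrix size $p$ and the rank $r$ (Moayedikia, 2026a). That analysis omits the row/column preconditioner of the UMTAM optimizer it models, and leaves the effect of the preconditioner open. We show that the preconditioner decides whether the method converges. For $\gamma\le\beta_1$ and exact gradients, the critical condition number of each factor is exactly $(\sqrt b+\sqrt{1+b})^2$. Below it, small steps converge on every smooth objective that is bounded below; above it, they can diverge exponentially on a strongly convex quadratic. For $\gamma>\beta_1$ we determine the threshold up to absolute constants. It follows that tolerating condition number $8$ forces a buffer of order $p/r$, the classical size. With the adaptive Adafactor statistics, no choice of $\gamma<1$ is safe: whenever $p\ge98r$, an explicit smooth convex objective is driven to $+\infty$.

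## 1 Introduction

A preconditioner is normally expected to affect only the speed of a first-order method. If $\mathcal D$ is positive definite then $\langle G,\mathcal DG\rangle>0$ for $G\ne0$, so short steps along $-\mathcal DG$ go downhill. This paper asks what remains of that expectation when the momentum is truncated to low rank first.

Moayedikia (2026a) studies the recursion that forms $B_t=\beta_1M_{t-1}+(1-\beta_1)G_t+\gamma E_{t-1}$, keeps a best rank-$r$ approximation $M_t$, and stores the rest as $E_t$. He proves that gradients of norm at most $G$ give

$$\|E_t\|\le bG,\qquad b:=\frac{1-\beta_1}{1-\gamma}.\tag{1}$$

The constant $b^2$ thus replaces the $p^2/r^2$ of the classical buffer lemmas (Stich et al., 2018; Karimireddy et al., 2019). The recursion comes from the UMTAM optimizer (Moayedikia and Troncoso, 2025), which rescales the rows and columns of $M_t$ before taking a step. Moayedikia (2026a, §7) notes that this rescaling preserves rank and records its effect as an open question.

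The bound (1) survives, because it holds for every bounded gradient sequence. What fails is the orthogonality between the step and the discarded part. We have

$$\langle B_t,\mathcal DM_t\rangle=\langle M_t,\mathcal DM_t\rangle+\langle E_t,\mathcal DM_t\rangle.\tag{2}$$

The last term vanishes for top-$k$ selection with any entrywise scaling, and for truncated SVD with a scaling of the rows alone. When rows and columns are both scaled, it can be negative and outweigh the first. We call the worst relative size of this term the *skew* of $\mathcal D$.

The results compare the skew with $b$. Theorem 4.1 shows, for a general cone projection and $\gamma\le\beta_1$, that the critical skew equals $b$. A smaller buffer constant therefore means less tolerance for preconditioning. At the values $\beta_1=0.9$, $\gamma=0.4$ of the earlier experiments, the critical condition number is about $2.215$. Theorem 4.4 treats $\gamma>\beta_1$, where the critical value is of order $1+br/p$. Corollary 4.7 draws the resulting lower bound: parameters that tolerate condition number $8$ allow a buffer of size $\Omega(p/r)$. Finally, Theorem 5.2 computes the preconditioner from the gradients, as UMTAM does, and proves divergence for every $\beta_1,\beta_2,\gamma\in[0,1)$ once $p\ge98r$.

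Two limitations should be kept in view. The convergence statements assume a fixed preconditioner and exact gradients; their purpose is to show that the lower bounds are sharp. The divergence statements concern constructed instances and do not predict failure on any particular network.

## 2 Setting

### 2.1 The recursion

Let $p=\min\{m,n\}$ and let $S\subseteq\mathbb R^{m\times n}$ be a closed cone. Write $\mathcal P_S(B)$ for any nearest point of $S$ to $B$; all results hold for every selection. If $M=\mathcal P_S(B)$, then $\langle M,B-M\rangle=0$ (Moayedikia, 2026a, §3.1). We assume $\|\mathcal P_S(B)\|^2\ge\alpha\|B\|^2$ for some $\alpha>0$. For the cone of matrices of rank at most $r$ we write $\mathcal P_r$, take $\alpha=r/p$, and assume $p\ge2r$.

For $\beta_1,\gamma\in[0,1)$, $G_t=\nabla f(X_t)$ and $M_0=E_0=0$, the method is

$$\begin{gathered}B_t=\beta_1M_{t-1}+(1-\beta_1)G_t+\gamma E_{t-1},\qquad M_t=\mathcal P_S(B_t),\qquad E_t=B_t-M_t,\\ X_{t+1}=X_t-\eta_t\mathcal DM_t.\end{gathered}\tag{3}$$

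The *preconditioner* $\mathcal D$ is a self-adjoint positive definite operator on $\mathbb R^{m\times n}$. It is a *row/column preconditioner* if $\mathcal DX=A_1XA_2$ with $A_1,A_2$ diagonal and positive. For $\mathcal D=I$ and a constant step size, (3) is the method analysed by Moayedikia (2026a).

**Definition 2.1 (Stability).** The preconditioner $\mathcal D$ is *stable* if for every $L$ there is $\eta_0>0$ with the following property. For every $f$ that is bounded below and has an $L$-Lipschitz gradient, every start, and every constant step size $\eta\le\eta_0$, recursion (3) gives $\sum_t\|\nabla f(X_t)\|^2<\infty$.

The *critical condition number* $\chi^\star$ of $\mathcal P_r$ is the supremum of those $\chi\ge1$ such that every row/column preconditioner whose factors have diagonal entries in $[1,\chi]$ is stable.

### 2.2 Notation

Unmarked norms and inner products are Frobenius. We put $\langle X,Y\rangle_{\mathcal D}=\langle X,\mathcal DY\rangle$, with norm $\|\cdot\|_{\mathcal D}$. Matrices smaller than $m\times n$ are padded with zeros, and diagonal scalings with ones.

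| symbol | meaning |
|---|---|
| $b$ | $(1-\beta_1)/(1-\gamma)$, the buffer constant |
| $\nu$ | $(1+\beta_1)/(1+\gamma)$, which exceeds $1/2$ |
| $\ell_t$ | $b(1-\gamma^t)=(1-\beta_1)\sum_{j<t}\gamma^j$ |
| $\vartheta(\chi)$ | $(\chi-1)/(2\sqrt\chi)$ |
| $\sigma_i,\lambda_i$ | $i$-th largest singular value, eigenvalue |
| $\varphi$ | Huber function: $s^2/2$ on $[-1,1]$, and $\lvert s\rvert-1/2$ elsewhere |

If $\gamma\le\beta_1$ then $b\le1\le\nu$; otherwise $\nu<1<b$. The objective $\varphi(\langle Z,X\rangle)$ is smooth and convex with minimum $0$. Its gradient equals $Z$ on the half-space $\langle Z,X\rangle\ge1$.

### 2.3 Relation to existing schemes

GaLore (Zhao et al., 2024) scales inside the retained subspace, so its step stays orthogonal to what the projection removed. Recursion (3) scales in the ambient coordinates after compressing. The table shows what this order permits when $\gamma\le\beta_1$, according to §3 and Theorem 4.1. The bound (1) is the same in all four rows.

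| compressor | preconditioner | critical condition number |
|---|---|---|
| top-$k$ | entrywise | $\infty$ |
| rank $r$ | rows only, or columns only | $\infty$ |
| rank $r$ | row/column | $(\sqrt b+\sqrt{1+b})^2$ per factor |
| rank $r$ | entrywise | $1+\Theta(b\sqrt{r/p})$ as $p/r\to\infty$ |

## 3 Spectral structure of the preconditioning

### 3.1 Splits and skew

**Definition 3.1 (Skew).** A pair $(M,E)$ with $M\neq0$ is a *split* if $M$ is a nearest point of $S$ to $M+E$. The *skew* of $\mathcal D$ is

$$\tau(\mathcal D)=\sup_{\text{splits}}\frac{-\langle E,\mathcal DM\rangle}{\langle M,\mathcal DM\rangle}.$$

Taking $E=0$ shows that $\tau(\mathcal D)\ge0$. Top-$k$ splits have disjoint supports, so entrywise preconditioners have skew zero for that compressor.

For a split, $X\in S$ and $0\le y<1$,

$$\|M+yE-X\|^2-\|yE\|^2=(1-y)\|M-X\|^2+y\big(\|M+E-X\|^2-\|E\|^2\big).$$

The right side is positive unless $X=M$. By scaling, every selection satisfies

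$$\mathcal P_S(xM+yE)=xM\qquad\text{whenever }x>y\ge0.\tag{4}$$

By the Eckart–Young theorem, the best rank-$r$ approximations of a matrix are exactly its truncated singular value decompositions. We use three consequences.

- A pair with $1\le\operatorname{rank}M\le r$ is a split if and only if $M^\top E=0$, $ME^\top=0$ and $\|E\|_{\rm op}\le\sigma_r(M)$.
- A best rank-$r$ approximation of a positive definite matrix is a truncated eigendecomposition.
- If $B'$ and $B''$ have orthogonal row spaces and orthogonal column spaces, and $\sigma_r(B')>\|B''\|_{\rm op}$, then $B'+B''$ has the same best rank-$r$ approximations as $B'$.

### 3.2 Row/column scaling and tightness

**Lemma 3.2 (Skew of a two-sided scaling).** *Consider $\mathcal P_r$, and let $\mathcal DX=A_1XA_2$ with $A_i$ symmetric and its spectrum in $[1,\chi_i]$. Put $\omega=\vartheta(\chi_1)\vartheta(\chi_2)$. If $\omega\le1$, then $\tau(\mathcal D)\le\omega$.*

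The proof is in Appendix A. The case $\chi_2=1$ shows that one-sided scalings have skew zero.

For tightness, fix $\chi\ge1$ and set

$$A_0=\begin{pmatrix}1&0\\0&\chi\end{pmatrix},\qquad v=\frac{(\sqrt\chi,\,1)^\top}{\sqrt{1+\chi}},\qquad v'=\frac{(-1,\,\sqrt\chi)^\top}{\sqrt{1+\chi}}.\tag{5}$$

The vectors are orthonormal, with $v^\top A_0v=2\chi/(1+\chi)$ and $v'^\top A_0v=\vartheta(\chi)\,v^\top A_0v$. Take $A_1=A_2=I_r\otimes A_0$. The split $M=I_r\otimes vv^\top$, $E=-I_r\otimes v'v'^\top$ then gives

$$\tau(\mathcal D)\ge\vartheta(\chi)^2.\tag{6}$$

### 3.3 Entrywise scaling

**Proposition 3.3 (Skew of an entrywise scaling).** *Consider $\mathcal P_r$ and let $0<\varepsilon<1$. Among the preconditioners $X\mapsto P\odot X$ with all $P_{ij}\in[1-\varepsilon,1+\varepsilon]$, the largest skew lies between $\frac\varepsilon2\sqrt{p/r}$ and $\frac{\varepsilon}{1-\varepsilon}\sqrt{p/r}$.*

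**Proof.** Since $\langle E,M\rangle=0$, we have $|\langle E,P\odot M\rangle|\le\varepsilon\|E\|\|M\|\le\varepsilon\sqrt{p/r}\,\|M\|^2$. This gives the upper bound.

For the lower bound, let $q$ be the largest power of two not exceeding $p/r$. Let $H$ be a Hadamard matrix of order $q/2$, scaled to be orthogonal. Put

$$M=I_r\otimes\frac{\mathbf 1_q\mathbf 1_q^\top}{q},\qquad E=I_r\otimes H\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The matrix $E$ has zero row and column sums and operator norm $1$, so $(M,E)$ is a split. Its diagonal blocks have entries $\pm1/\sqrt{2q}$, with equally many of each sign. For $P_{ij}=1-\varepsilon\operatorname{sign}E_{ij}$ we get $\langle M,P\odot M\rangle=r$ and $\langle E,P\odot M\rangle=-\varepsilon r\sqrt{q/2}$. Finally, $q>p/(2r)$. ∎

## 4 The stability threshold

### 4.1 Main result

**Theorem 4.1 (Stability threshold for a cone projection).**

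*(a) If $\tau(\mathcal D)<\min\{b,\nu\}$, then $\mathcal D$ is stable.*

*(b) If $\tau(\mathcal D)>b$, there are a strongly convex quadratic $f$, a start with $\nabla f(X_1)\ne0$, and $\bar\eta>0$ such that every sequence $\eta_t\in(0,\bar\eta]$ gives*

$$\|\nabla f(X_t)\|\ge\|\nabla f(X_1)\|\prod_{j<t}\big(1+(1-\beta_1)\eta_j\big).$$

*In particular, for $\gamma\le\beta_1$ the critical skew is exactly $b$.*

Multiplying $f$ by a small constant has the same effect as shrinking the steps. Part (b) therefore applies to every bounded schedule and every prescribed smoothness constant.

**Corollary 4.2 (Exact critical condition number).** *If $\gamma\le\beta_1$, then for all $r$ and all $p\ge2r$,*

$$\chi^\star=\big(\sqrt b+\sqrt{1+b}\big)^2\le3+2\sqrt2.$$

**Proof.** Here $\min\{b,\nu\}=b\le1$. Lemma 3.2 and part (a) give stability when $\vartheta(\chi)^2<b$. Equation (6) and part (b) give an unstable preconditioner when $\vartheta(\chi)^2>b$. Solving $\vartheta(\chi)^2=b$ gives the formula. ∎

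Part (a) rests on an identity that recovers the averaged gradient from the compressed momenta. For a horizon $T$, write $[Y]=(\sum_{t\le T}\|Y_t\|^2)^{1/2}$, and define $[Y]_{\mathcal D}$ likewise.

**Lemma 4.3 (Recovery of the averaged gradient).** *Let $\hat G_t=\gamma\hat G_{t-1}+(1-\gamma)G_t$ and $U_t=\gamma U_{t-1}+M_t$, both zero for $t\le0$. Put $Y_t=U_t-\beta_1U_{t-1}$. Then $b\hat G_t=E_t+Y_t$, and for every $\mathcal D$ and $T$,*

$$\sum_{t\le T}\langle M_t,Y_t\rangle_{\mathcal D}\ge\min\{b,\nu\}\,[M]_{\mathcal D}^2,\qquad[Y]_{\mathcal D}\le\max\{b,\nu\}\,[M]_{\mathcal D}.$$

**Proof.** We have $Y_t-\gamma Y_{t-1}=M_t-\beta_1M_{t-1}$. By (3), both $E_t+Y_t$ and $b\hat G_t$ solve $z_t=\gamma z_{t-1}+(1-\beta_1)G_t$ with $z_0=0$, so they are equal.

Put $M_t^+=\frac{1-\gamma}2(U_t+U_{t-1})$ and $M_t^-=\frac{1+\gamma}2(U_t-U_{t-1})$. Then

$$M_t=M_t^++M_t^-,\qquad Y_t=bM_t^++\nu M_t^-,\qquad\sum_{t\le T}\langle M_t^+,M_t^-\rangle_{\mathcal D}=\tfrac{1-\gamma^2}{4}\|U_T\|_{\mathcal D}^2\ge0.$$

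Expand each side of the two claimed inequalities in $M^+$ and $M^-$, squaring the second. All terms are nonnegative, and comparing coefficients proves both. ∎

The lemma and the definition of skew give

$$\sum_{t\le T}\langle\hat G_t,\mathcal DM_t\rangle\ge\delta\,[M]_{\mathcal D}^2,\qquad\delta:=\frac{\min\{b,\nu\}-\tau(\mathcal D)}{b}.\tag{7}$$

For small steps $\hat G_t$ is close to $G_t$, so (7) yields descent when $\delta>0$. Appendix A completes the proof of (a).

### 4.2 Necessity of the skew condition

Under a constant gradient, a direction that is always selected settles at its gradient value. A direction that is never selected settles at $b$ times its gradient value. The compressor can therefore overlook a component up to $1/b$ times larger than the one it follows.

**Proof of Theorem 4.1(b).** Choose a split whose ratio $\tau'$ in Definition 3.1 exceeds $b$, and choose $c\in(1/\tau',1/b)$. Put $\theta=bc<1$, $W=\mathcal DM$ and $Z=M+cE$. Then $\langle Z,W\rangle<0$. The secant operator

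$$\mathcal HX=X-\frac{\langle W,X\rangle}{\|W\|^2}W-\frac{\langle Z,X\rangle}{\langle Z,W\rangle}Z$$

is self-adjoint and satisfies $\mathcal HW=-Z$. It is the projector onto $W^\perp$ plus a positive semidefinite term that is nonzero on $W$, so it is positive definite. Take

$$f(X)=\tfrac12\langle X,\mathcal HX\rangle,\qquad X_1=\mathcal H^{-1}M,\qquad\bar\eta=(1-\beta_1)(1-\theta).$$

Define scalars by $s_1=x_0=y_0=0$ and

$$x_t=\beta_1x_{t-1}+(1-\beta_1)(1+s_t),\qquad y_t=\gamma y_{t-1}+(1-\gamma)\theta s_t,\qquad s_{t+1}=s_t+\eta_tx_t.$$

The sequence $s_t$ increases, so $0\le y_t\le\theta s_t$ and $0<x_t\le1+s_t$. We claim that $x_t>\theta s_t$. This holds at $t=1$. For $t\ge2$, the induction hypothesis gives

$$\begin{aligned}x_t-\theta s_t&=\beta_1(x_{t-1}-\theta s_{t-1})-\beta_1\theta\eta_{t-1}x_{t-1}+(1-\beta_1)\big(1+(1-\theta)s_t\big)\\&\ge(1+s_t)(\bar\eta-\beta_1\theta\eta_{t-1})>0.\end{aligned}$$

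Hence $x_t>y_t$ for all $t\ge1$. Using (4), a second induction shows that (3) produces

$$X_t=X_1-s_tW,\qquad G_t=(1+s_t)M+cs_tE,\qquad M_t=x_tM,\qquad E_t=y_tE.$$

Since $\langle M,E\rangle=0$, we have $\|G_t\|\ge(1+s_t)\|G_1\|$. Since $x_t\ge(1-\beta_1)(1+s_t)$, we have $1+s_{t+1}\ge(1+(1-\beta_1)\eta_t)(1+s_t)$. ∎

### 4.3 Behaviour as $\gamma\to1$

Corollary 4.2 suggests raising $\gamma$ above $\beta_1$ to enlarge $b$. This helps very little until $b$ reaches the order of $p/r$.

**Theorem 4.4 (Threshold for slow decay).** *If $\beta_1\le\gamma<1$, then*

$$\max\Big\{\nu,\ \frac{br}{16p}\Big\}\ \le\ \frac{(\chi^\star-1)^2}{4\chi^\star}\ \le\ 1+\frac{8(b-1)r}{p}.$$

*Thus $\chi^\star=\Theta(1+br/p)$, with absolute constants.*

As $p/r\to\infty$ the two bounds tend to $\nu$ and $1$, which differ by less than $0.05$ when $\beta_1\ge0.9$.

When $\gamma>\beta_1$, a selected direction decays faster than the others, so selection rotates. The upper bound uses so many strong directions that the rotation never reaches the weak ones. The next two statements are proved in Appendix A.

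**Lemma 4.5 (Rotation among equal directions).** *Let $\beta_1\le\gamma<1$ and $N\ge r$. Starting from $K_0=J_0=0$, define*

$$K_t=\beta_1J_{t-1}+\gamma(K_{t-1}-J_{t-1})+(1-\beta_1)I_N,\qquad J_t=\mathcal P_r(K_t).$$

*Then for $t\ge1$ we have $K_t\succeq(1-\beta_1)I_N$. For $1\le q\le N$, the mean of the $q$ smallest eigenvalues of $K_t$ is at least $\ell_t/\big(1+2(b-1)r/q\big)$.*

**Proposition 4.6 (Stability for large $b$).** *If $I\preceq\mathcal D\preceq\Lambda I$ and $\sqrt\Lambda<\alpha b/2$, then $\mathcal D$ is stable.*

**Proof of Theorem 4.4.** Write $\tau^\star=\vartheta(\chi^\star)^2$ for the middle quantity.

*Lower bound.* Lemma 3.2 and Theorem 4.1(a) give $\tau^\star\ge\nu>1/2$. Proposition 4.6 with $\Lambda=\chi^2$ gives $\chi^\star\ge br/(2p)$. Hence $\tau^\star\ge\chi^\star/4-1/2\ge br/(8p)-1/2$. Averaging the two bounds gives $\tau^\star\ge br/(16p)$.

*Upper bound.* If $p<4r$, then (6) and Theorem 4.1(b) give $\tau^\star\le b$, which suffices. Otherwise put $N=\lfloor p/2\rfloor$ and $q=N-r+1>p/4$. Suppose that $\vartheta(\chi)^2>1+8(b-1)r/p$, and choose $c>0$ with

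$$1+2(b-1)r/q<1/c<\vartheta(\chi)^2.$$

In the notation of (5), let $A_1=A_2=I_N\otimes A_0$ and $Z=I_N\otimes(vv^\top-c\,v'v'^\top)$. Take $f(X)=\varphi(\langle Z,X\rangle)$ and $\langle Z,X_1\rangle\ge1$.

The eigenvalue $\lambda_r(K_t)$ is the largest of the $q$ smallest, so Lemma 4.5 gives $\lambda_r(K_t)>c\ell_t$. While the gradient equals $Z$, induction therefore yields

$$B_t=K_t\otimes vv^\top-c\ell_t\,I_N\otimes v'v'^\top,\qquad M_t=J_t\otimes vv^\top.$$

Consequently

$$\langle Z,X_{t+1}-X_t\rangle=\eta_t\,(v^\top A_0v)^2\big(c\,\vartheta(\chi)^2-1\big)\operatorname{tr}J_t,\qquad\operatorname{tr}J_t\ge(1-\beta_1)r.$$

The increment is positive, so the gradient remains $Z$. Thus $f(X_t)\to\infty$ whenever $\sum_t\eta_t=\infty$, and $\mathcal D$ is not stable. ∎

### 4.4 Tightness of the classical buffer size

**Corollary 4.7 (Stability forces a large buffer).** *Suppose that every row/column preconditioner whose factors have diagonal entries in $[1,8]$ is stable. Then $b>p/(16r)$, and some constant gradient of norm $1$ gives*

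$$\liminf_{t\to\infty}\|E_t\|\ge\frac{p}{30r}.$$

*Conversely, all these preconditioners are stable if $b>16p/r$.*

**Proof.** We have $\vartheta(8)^2=49/32>1$, so Corollary 4.2 excludes $\gamma\le\beta_1$. Theorem 4.4 then gives $8(b-1)r/p\ge17/32$, whence $b>p/(16r)$.

Take $G_t=I_p/\sqrt p$, and apply Lemma 4.5 with $N=p$ and $q=p-r\ge p/2$. The nonzero singular values of $\sqrt p\,E_t$ are the $q$ smallest eigenvalues of $K_t$. By Cauchy–Schwarz,

$$\liminf_t\|E_t\|\ge\frac1{\sqrt2}\cdot\frac{b}{1+4br/p}\ge\frac{p}{20\sqrt2\,r}.$$

The converse is Proposition 4.6 with $\Lambda=64$. ∎

The corollary bounds the buffer itself. Under this stability requirement, no refinement of (1) can bring the squared buffer below the order $p^2/r^2$.

## 5 Consequences for the full algorithm

### 5.1 The adaptive preconditioner

UMTAM builds its preconditioner from the factored statistics of Adafactor (Shazeer and Stern, 2018). With $\beta_2\in[0,1)$ and $R_0=C_0=0$, these are the vectors

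$$R_t=\beta_2R_{t-1}+(1-\beta_2)\operatorname{diag}(G_tG_t^\top),\qquad C_t=\beta_2C_{t-1}+(1-\beta_2)\operatorname{diag}(G_t^\top G_t).$$

The compressor is $\mathcal P_r$, and the step in (3) becomes

$$X_{t+1}=X_t-\eta_tP_t\odot M_t,\qquad(P_t)_{ij}=\Big(\frac{(R_t)_i(C_t)_j}{\mathbf 1^\top R_t}+\epsilon_t\Big)^{-1/2}.\tag{8}$$

We allow any $\epsilon_t\in(0,\epsilon]$ and keep the rank fixed.

The preconditioner is no longer ours to choose, but it can be steered. Replacing a row by $k$ copies scaled by $k^{-1/2}$ preserves the nonzero singular values and multiplies the weight of that row by $\sqrt k$. The following block comes from doing this to one row and one column of a $2\times2$ matrix.

**Lemma 5.1 (An ascent block).** *With $\mathbf 1\in\mathbb R^{96}$, let*

$$Z_0=\frac1{192}\begin{pmatrix}144&12\cdot\mathbf 1^\top\\12\cdot\mathbf 1&-\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad u=\frac{(24,\mathbf 1)}{\sqrt{672}},\qquad u'=\frac{(-4,\mathbf 1)}{\sqrt{112}}.$$

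*Then $u,u'$ are orthonormal and $Z_0=uu^\top-\frac34u'u'^\top$. If $\varrho_i$ is the norm of row $i$ and all $\zeta_{ij}\in[\frac{19}{20},1]$, then*

$$\sum_{i,j}\zeta_{ij}\frac{(Z_0)_{ij}}{\varrho_i\varrho_j}\,u_iu_j\le-\frac{17}4.$$

**Proof.** Orthonormality is immediate. The three distinct entries of $uu^\top-\frac34u'u'^\top$ are

$$\tfrac67-\tfrac3{28}=\tfrac34,\qquad\tfrac1{28}+\tfrac3{112}=\tfrac1{16},\qquad\tfrac1{672}-\tfrac3{448}=-\tfrac1{192}.$$

With $w=(12,\mathbf 1)$ we have $|(Z_0)_{ij}|=w_iw_j/192$ and $\varrho_i=w_i\sqrt{240}/192$. Hence $(Z_0)_{ij}/(\varrho_i\varrho_j)=\frac45\operatorname{sign}(Z_0)_{ij}$. The products $u_iu_j$ are positive. They sum to $54/7$ over the positive entries of $Z_0$ and to $96/7$ over the negative ones. Finally, $\frac45\big(\frac{54}7-\frac{19}{20}\cdot\frac{96}7\big)=-\frac{744}{175}<-\frac{17}4$. ∎

### 5.2 Divergence for every feedback decay

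For large $b$, error feedback would eventually deliver the direction $u'$ and restore descent. We prevent this by adding $r$ diagonal entries that hold the selection threshold above anything $u'$ can accumulate:

$$Z=(hI_r)\oplus(I_r\otimes Z_0),\qquad h=\tfrac34b.\tag{9}$$

Steps along these entries do lower the objective. However, (8) weights them by $h^{-2}$, so the descent they contribute does not grow with $h$.

**Theorem 5.2 (The full algorithm diverges).** *Let $\beta_1,\beta_2,\gamma\in[0,1)$, $\epsilon>0$ and $p\ge98r$. There are $g,c_1>0$, depending only on these parameters, such that the following holds for $f(X)=g\,\varphi(\langle Z,X\rangle)$. For every nonincreasing sequence of positive step sizes and every start with $\langle Z,X_1\rangle\ge1+c_1\eta_1$, iteration (8) satisfies*

$$\langle Z,X_{T+1}\rangle\ge\langle Z,X_1\rangle-c_1\eta_1+\frac r{16}\sum_{t\le T}\eta_t\qquad(T\ge1).\tag{10}$$

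*In particular, $f(X_t)\to\infty$ whenever $\sum_t\eta_t=\infty$. If $\gamma\le\beta_1$, then $f$ increases at every step, for arbitrary positive step sizes and any start with $\langle Z,X_1\rangle\ge1$.*

**Proof.** We prove (10) under the hypothesis that $G_t=gZ$ for $t\le T$. Since (10) implies $G_{T+1}=gZ$, the hypothesis then holds for all $T$ by induction.

*Step 1: the weak directions are never selected.* Put

$$V=I_r\oplus(I_r\otimes u),\qquad D=hI_r\oplus I_r,\qquad\Pi'=0_{r\times r}\oplus(I_r\otimes u'u'^\top).$$

Then $V$ has orthonormal columns, $\Pi'V=0$ and $Z=VDV^\top-\frac34\Pi'$. Starting from $J_0=F_0=0$, define $2r\times2r$ matrices

$$K_t=\beta_1J_{t-1}+\gamma F_{t-1}+(1-\beta_1)D,\qquad J_t=\mathcal P_r(K_t),\qquad F_t=K_t-J_t.\tag{11}$$

For every selection, $K_t\succ0$ and $J_t,F_t\succeq0$. Moreover, $K_t\succeq\min\{\beta_1,\gamma\}K_{t-1}+(1-\beta_1)D$ with $K_0=0$.

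- If $\gamma\le\beta_1$, this gives $K_t\succeq\ell_tD$, so $\lambda_r(K_t)\ge\ell_t$.
- If $\gamma>\beta_1$, it gives $K_t\succeq(1-\beta_1^t)D$, so $\lambda_r(K_t)\ge(1-\beta_1^t)h>(1-\gamma^t)h$.

In both cases $\lambda_r(K_t)>\frac34\ell_t$. By induction, for some selection in (11),

$$B_t=g\big(VK_tV^\top-\tfrac34\ell_t\Pi'\big),\qquad M_t=gVJ_tV^\top.$$

*Step 2: the effect of one update.* Let $\varrho_i$ now denote the row norms of $Z$, which are also its column norms. On the support of $Z$,

$$(P_t)_{ij}=\frac{\pi_t\,\zeta_{t,ij}}{g\,\varrho_i\varrho_j},\qquad\pi_t=\frac{\|Z\|}{\sqrt{1-\beta_2^t}},\qquad\zeta_{t,ij}=\Big(1+\frac{\epsilon_t\pi_t^2}{g^2\varrho_i^2\varrho_j^2}\Big)^{-1/2}.$$

The sequence $\pi_t$ is nonincreasing and at least $1$. Fix $g$ so large that all these $\zeta_{t,ij}$ are at least $19/20$.

Write $\operatorname{tr}_1$ and $\operatorname{tr}_2$ for the sums of the first $r$ and last $r$ diagonal entries of a $2r\times2r$ matrix. On the $i$-th copy of $Z_0$, the matrix $M_t$ equals $g(J_t)_{r+i,r+i}\,uu^\top$. Since $J_t\succeq0$, Lemma 5.1 gives

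$$\langle Z,X_{t+1}-X_t\rangle\ge\eta_t\pi_td_t,\qquad d_t:=\tfrac{17}4\operatorname{tr}_2J_t-\tfrac1h\operatorname{tr}_1J_t.\tag{12}$$

*Step 3: ascent outweighs descent.* Let $\Pi_t$ be the orthogonal projector onto the range of $J_t$, and let $\lambda=\lambda_r(K_t)$. Then $J_t\succeq\lambda\Pi_t$ and $F_t\preceq\lambda(I-\Pi_t)$. Since $\operatorname{tr}\Pi_t=r$, we have $\operatorname{tr}_2(I-\Pi_t)=\operatorname{tr}_1\Pi_t$. Hence

$$\operatorname{tr}_2F_t\le\operatorname{tr}_1J_t.\tag{13}$$

Summing (11) gives

$$\sum_{t\le T}\Big(J_t+\frac{F_t}b\Big)=TD-\frac{\beta_1J_T+\gamma F_T}{1-\beta_1}.$$

The subtracted matrix is positive semidefinite. By (11), its trace is at most $c_0:=\operatorname{tr}D/(1-\max\{\beta_1,\gamma\})$. Applying $\operatorname{tr}_1$ gives $\sum_{t\le T}\operatorname{tr}_1J_t\le Trh$. Applying $\operatorname{tr}_2$ and using (13) gives

$$\sum_{t\le T}\operatorname{tr}_2J_t\ge Tr-c_0-\frac{Trh}b=\frac{Tr}4-c_0.$$

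The same bounds hold at every earlier horizon, so all partial sums of $d_t-r/16$ are at least $-5c_0$. The weights $\eta_t\pi_t$ are nonincreasing, and summation by parts yields

$$\sum_{t\le T}\eta_t\pi_t\big(d_t-\tfrac r{16}\big)\ge-5c_0\pi_1\eta_1.$$

With (12), this proves (10) for $c_1=5c_0\pi_1$.

Finally, let $\gamma\le\beta_1$. Then $h<1$ and $\ell_t\le1-\beta_1^t$. The unique solution of (11) is therefore $J_t=0\oplus(1-\beta_1^t)I_r$ and $F_t=h\ell_tI_r\oplus0$. Hence $d_t\ge\frac{17}4(1-\beta_1)r$ at every step. ∎

**Remark 5.3 (Least squares with clipping).** UMTAM clips its gradients. The clipped gradient of $\frac12\langle Z,X\rangle^2$ is a constant multiple of $Z$ on a half-space. The proof therefore applies to this one-sample least-squares problem, provided $\epsilon$ is small enough relative to the clipping level.

### 5.3 Perturbations and the order of operations

The algorithm as published starts from a small random state, and its gradients are noisy. For $\gamma\le\beta_1$, small perturbations of either kind do not remove the divergence.

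**Proposition 5.4 (Divergence persists).** *Let $\gamma\le\beta_1$, and take the objective of Theorem 5.2 with $\langle Z,X_1\rangle\ge1$. There is $\xi>0$ with the following property. Suppose each gradient is perturbed by an arbitrary matrix of norm at most $\xi$, and $M_0,E_0,R_0,C_0$ have norm at most $\xi$, with $R_0,C_0\ge0$. Then $\langle Z,X_{t+1}-X_t\rangle\ge(1-\beta_1)r\eta_t$ for all $t$.*

The proof is in Appendix A.

**Remark 5.5 (A stable ordering).** For fixed $\mathcal D$, feed $\mathcal D^{1/2}G_t$ to the accumulator and step along $-\mathcal D^{1/2}M_t$. This is the unpreconditioned recursion for $f\circ\mathcal D^{1/2}$. By Theorem 4.1(a) it is stable for every $\mathcal D$, $\beta_1$ and $\gamma$. For a row/column preconditioner, the step still has rank at most $r$.

## 6 Exactly computable checks

Both instances below use $\beta_1=0.9$ and $\gamma=0.4$, so that $b=1/6$ and $\chi^\star=(4+\sqrt7)/3$. They can be checked by hand; we report no simulations.

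**A $2\times2$ instance.** Take $r=1$, $A_1=A_2=\operatorname{diag}(1,4)$ and

$$M=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad E=\begin{pmatrix}-1&2\\2&-4\end{pmatrix}.$$

Then $ME=0$ and both matrices have operator norm $5$, so they form a split. Also $\langle M,\mathcal DM\rangle=64$ and $\langle E,\mathcal DM\rangle=-36$, in agreement with $\vartheta(4)^2=9/16$. The construction of §4.2 with $c=3$ gives $\|G_t\|\ge5(1+\eta/10)^{t-1}$ for every $\eta\le1/20$.

**The BERT shape.** Moayedikia (2026a, §6) compresses matrices of size $768\times3072$, among others, at $r=32$. This shape admits an instance too, because the diagonal entries in (9) are unnecessary when $\gamma\le\beta_1$. Let $Z=I_{32}\otimes Z_1$, where

$$Z_1=\frac14\begin{pmatrix}3&\sqrt{6/95}\;\mathbf 1_{95}^\top\\\sqrt{6/23}\;\mathbf 1_{23}&-\frac2{\sqrt{2185}}\,\mathbf 1_{23}\mathbf 1_{95}^\top\end{pmatrix}.$$

The nonzero singular values of $Z_1$ are $1$ and $3/4$. Its leading singular vectors are $u_1=(\sqrt6,\mathbf 1_{23}/\sqrt{23})/\sqrt7$ and $v_1=(\sqrt6,\mathbf 1_{95}/\sqrt{95})/\sqrt7$. Under the gradient $gZ$ we get $M_t=g(1-\beta_1^t)\,I_{32}\otimes u_1v_1^\top$.

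The entrywise absolute value of $Z_1$ has rank one. As in Lemma 5.1, $Z\odot P_t$ is therefore a positive multiple of $\operatorname{sign}Z$, up to factors that tend to $1$ uniformly as $g\to\infty$. Moreover,

$$7\,u_1^\top(\operatorname{sign}Z_1)v_1=6+\sqrt{138}+\sqrt{570}-\sqrt{2185}<6+12+24-46<0.$$

For large $g$, iteration (8) thus increases $g\,\varphi(\langle Z,X\rangle)$ at every step. Unfactored Adam statistics also turn $Z$ into a multiple of $\operatorname{sign}Z$, so they give the same conclusion.

## 7 Related work

Error feedback is due to Seide et al. (2014), and a decayed buffer appears in Wu et al. (2018). Berg Thomsen et al. (2026) give tight rates for error feedback with contractive compressors. Moayedikia (2026b) shows that decay shifts the averaged stochastic iterate. The only divergence result in Moayedikia (2026a) concerns the distance from a virtual iterate under a prescribed gradient sequence, and the discussion there leaves the closed loop undecided. Here the gradients come from an objective, and the objective itself diverges.

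Moayedikia and Troncoso (2025) report a convergence guarantee for UMTAM with an approximation term governed by the gradient spectrum. Along the trajectory of Theorem 5.2 the gradient is constant. Any such guarantee must therefore exclude this instance or give no reduction of the gradient norm on it.

The closest counterexamples are those of Smirnova and Kravatskiy (2026). They show that composing the entrywise sign with the polar factor can give ascent on a linear objective, and that EF21 applied to the polar factor can diverge on a nonconvex one. We share with them the device of a constant gradient negatively correlated with the step. The present setting also requires control of a buffer that keeps changing the selected subspace, and it admits matching convergence thresholds.

Other known failures have different causes. The examples of Reddi et al. (2018) for Adam use fluctuating gradients. Those of Beznosikov et al. (2023) for top-$k$ use several workers and no feedback. The failure of Fira shown in PreFira (2026) comes from coupling a scaling factor to the current sample.

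Several of our tools are classical. Lemma 3.2 starts from the Kantorovich inequality. Its boundary $\omega=1$ is equivalent to $(\sqrt{\chi_1}-1)(\sqrt{\chi_2}-1)=2$, the threshold for positivity of $A_1A_2+A_2A_1$ (Strang, 1962; Nicholson, 1979), so the number $3+2\sqrt2$ belongs to that work. Lemma 4.3 is a passivity estimate for a first-order filter, of the kind used in optimization by Lessard et al. (2016). Proposition 4.6 adapts the virtual iterate of Stich et al. (2018) and Moayedikia (2026a). The Lipschitz estimate in the proof of Proposition 5.4 follows Federer (1959).

## 8 Conclusion

The constant $b$ that bounds the buffer also limits the preconditioning that the recursion can tolerate. For $\gamma\le\beta_1$ it is exactly the critical skew. For larger $\gamma$, tolerance improves substantially only once $b$ is of order $p/r$, and the buffer then has its classical size. Adafactor statistics can create enough skew to defeat every $\gamma<1$ at the fixed ratio $p/r=98$.

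Three questions remain. For $\gamma>\beta_1$, the high-dimensional threshold for the skew lies in $[\nu,1]$, and we have not identified it. Persistence under perturbation is proved only in Proposition 5.4; the other instances follow invariant subspaces, which perturbed trajectories may leave. Finally, Remark 5.5 covers fixed preconditioners, and its adaptive version needs a separate analysis.

## Appendix A. Proofs

### Proof of Lemma 3.2

Let $A$ be symmetric with spectrum in $[1,\chi]$, let $u$ be a unit vector, and put $a=u^\top Au$. From $(A-I)(\chi I-A)\succeq0$ we get

$$\|Au\|^2\le(1+\chi)a-\chi\le\frac{(1+\chi)^2}{4\chi}a^2=\big(1+\vartheta(\chi)^2\big)a^2.$$

Hence $Au=a(u+x)$ with $x\perp u$ and $\|x\|\le\vartheta(\chi)$.

Now suppose that $u,v$ are unit vectors, $\|W\|_{\rm op}\le1$, $Wv=su$ and $W^\top u=sv$, where $s\ge\omega$. Write $A_1u=a_1(u+x)$ and $A_2v=a_2(v+y)$ as above. Then

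$$\langle W,\mathcal D(uv^\top)\rangle=a_1a_2\,(s+x^\top Wy)\ge a_1a_2(s-\omega)\ge0.\tag{14}$$

Let $(M,E)$ be a split with $M=\sum_{k\le r}\sigma_ku_kv_k^\top$. If $\sigma_r=0$, then $E=0$ and there is nothing to prove. Otherwise put $O_j=\sum_{k\le j}u_kv_k^\top$, so that

$$M=\sum_{j<r}(\sigma_j-\sigma_{j+1})O_j+\sigma_rO_r.$$

For $j\le i$, (14) with $W=O_i$ and $s=1$ gives $\langle O_i,\mathcal DO_j\rangle\ge0$. Since $\mathcal D$ is self-adjoint, this holds for all $i,j$. Thus $\langle O_i,\mathcal DM\rangle\ge0$ for every $i$.

The matrix $W=\omega O_r+E/\sigma_r$ has operator norm at most $1$. It satisfies the hypotheses of (14) with $s=\omega$ for each pair $(u_k,v_k)$, so $\langle W,\mathcal DM\rangle\ge0$. Finally,

$$\omega M+E=\omega\sum_{j<r}(\sigma_j-\sigma_{j+1})O_j+\sigma_rW.$$

Therefore $\langle\omega M+E,\mathcal DM\rangle\ge0$. ∎

### Proof of Theorem 4.1(a)

Rescaling $\mathcal D$ only rescales $\eta$, so assume $I\preceq\mathcal D\preceq\Lambda I$. With $\delta\in(0,1]$ as in (7), let

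$$\eta\le\frac{\delta(1-\gamma)}{2L\Lambda},\qquad\Delta=f(X_1)-\inf f,\qquad g_1=\frac{\gamma\|G_1\|_{\mathcal D}}{1-\gamma},\qquad\mu=[M]_{\mathcal D}.$$

The difference $W_t=G_t-\hat G_t$ satisfies $W_1=\gamma G_1$ and $W_t=\gamma(W_{t-1}+G_t-G_{t-1})$ for $t\ge2$. Smoothness gives $\|G_t-G_{t-1}\|_{\mathcal D}\le L\Lambda\eta\|M_{t-1}\|_{\mathcal D}$. The triangle inequality for $[\,\cdot\,]_{\mathcal D}$ then yields

$$[W]_{\mathcal D}\le g_1+\frac{\gamma}{1-\gamma}L\Lambda\eta\,\mu.\tag{15}$$

Smoothness also gives

$$f(X_{t+1})\le f(X_t)-\eta\langle G_t,M_t\rangle_{\mathcal D}+\tfrac12L\Lambda\eta^2\|M_t\|_{\mathcal D}^2.$$

Sum over $t\le T$, write $G_t=\hat G_t+W_t$, and apply (7), (15) and Cauchy–Schwarz:

$$\delta\mu^2\le\frac\Delta\eta+g_1\mu+\frac{L\Lambda\eta}{1-\gamma}\mu^2\le\frac\Delta\eta+\frac{g_1^2}\delta+\frac{3\delta}4\mu^2.$$

Hence $\mu^2\le4\Delta/(\delta\eta)+4g_1^2/\delta^2$, uniformly in $T$.

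Lemma 4.3 gives $G_t=W_t+(E_t+Y_t)/b$, and $\|E_t\|\le\|B_t\|\le\alpha^{-1/2}\|M_t\|$. Therefore

$$[G]\le g_1+\Big(\frac12+\frac{\alpha^{-1/2}+\max\{b,\nu\}}b\Big)\mu,$$

which is bounded uniformly in $T$. ∎

### Proof of Lemma 4.5

By induction, $K_t\succeq(1-\beta_1)I$ and $J_t$ is a truncated eigendecomposition of $K_t$. The eigenvalues can therefore be labelled so that each step multiplies $r$ of them by $\beta_1$, multiplies the others by $\gamma$, and adds $1-\beta_1$ to all. If $\gamma=0$, then $K_t=I$ and the claim is immediate. Assume $\gamma>0$.

Fix $t$. For $0\le j<t$, let $w_j=(1-\beta_1)\gamma^j$, and let $n_i(j)$ count the selections of label $i$ at steps $t-j,\dots,t-1$. The eigenvalue of $K_t$ with label $i$ is

$$\sum_{j<t}w_j(\beta_1/\gamma)^{n_i(j)},\qquad\text{where }\sum_in_i(j)=jr\text{ and }0^0=1.$$

Put $\varepsilon=(1-\beta_1/\gamma)r/q$ and $a_j=\max\{0,1-j\varepsilon\}$. By Bernoulli's inequality and nonnegativity, the mean of $(\beta_1/\gamma)^{n_i(j)}$ over any $q$ labels is at least $a_j$. The mean of any $q$ eigenvalues is thus at least $\Sigma:=\sum_{j<t}w_ja_j$.

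We have $a_0=1$, $a_j^2-a_{j+1}^2\le2\varepsilon a_j$ and $\sum_{j<i<t}w_i\le\gamma w_j/(1-\gamma)$. Hence

$$\ell_t-\Sigma\le\sum_{j<t}w_j(1-a_j^2)=\sum_{j<t}(a_j^2-a_{j+1}^2)\sum_{j<i<t}w_i\le\frac{2\varepsilon\gamma}{1-\gamma}\,\Sigma.$$

Since $\varepsilon\gamma/(1-\gamma)=(b-1)r/q$, the claim follows. ∎

### Proof of Proposition 4.6

Put $Q_t=(\beta_1M_t+\gamma E_t)/(1-\beta_1)$ and $V_t=G_t-E_t/b$. Orthogonality gives

$$\|(1-\beta_1)Q_t\|^2\le\|B_t\|^2-(1-\beta_1^2)\|M_t\|^2\le\big(1-\tfrac12(1-\beta_1)\alpha\big)^2\|B_t\|^2.$$

Since $B_t=(1-\beta_1)(Q_{t-1}+G_t)$, it follows that $[B]\le2[G]/\alpha$. Using $\alpha b>2$, we obtain

$$[E]\le\frac2\alpha[G],\qquad[Q]\le\frac{2}{\alpha(1-\beta_1)}[G],\qquad[V]\le2[G].$$

Recursion (3) gives $M_t+Q_t=Q_{t-1}+V_t$. The virtual iterate $\hat X_t=X_t-\eta\mathcal DQ_{t-1}$ therefore satisfies $\hat X_1=X_1$ and $\hat X_{t+1}=\hat X_t-\eta\mathcal DV_t$. By smoothness,

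$$f(\hat X_{t+1})\le f(\hat X_t)-\eta\langle G_t,V_t\rangle_{\mathcal D}+L\Lambda^2\eta^2\big(\|Q_{t-1}\|\|V_t\|+\tfrac12\|V_t\|^2\big).$$

Young's inequality gives $\langle G_t,V_t\rangle_{\mathcal D}\ge\frac12\|G_t\|^2-\frac{\Lambda}{2b^2}\|E_t\|^2$. Summing over $t\le T$,

$$\eta\Big(\frac12-\frac{2\Lambda}{\alpha^2b^2}-\frac{6L\Lambda^2\eta}{\alpha(1-\beta_1)}\Big)[G]^2\le f(X_1)-\inf f.$$

By hypothesis, the factor in parentheses is positive for all sufficiently small $\eta$. ∎

### Proof of Proposition 5.4

For $0<x<1$, let $\Omega_x$ be the open set of matrices with $\sigma_{r+1}<x\sigma_r$. Let $B=M+E$ and $B'=M'+E'$ be the splits of two matrices in $\Omega_x$. Then $(M,E/x)$ is also a split. Comparing the distances from $M+E/x$ to $M$ and to $M'$ gives

$$\langle E,M-M'\rangle\ge-\tfrac x2\|M-M'\|^2.$$

Adding the symmetric inequality yields $\langle B-B',M-M'\rangle\ge(1-x)\|M-M'\|^2$. So $\mathcal P_r$ is Lipschitz on $\Omega_x$ with constant $1/(1-x)$.

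Write $gZ=M^*+E^*$ with $M^*=\mathcal P_r(gZ)$. Since $h\le3/4$, we have $\sigma_r(M^*)=g$ and $\|E^*\|_{\rm op}=3g/4$. The unperturbed accumulator iterates the map

$$\Phi(B)=\gamma B+(\beta_1-\gamma)\mathcal P_r(B)+(1-\beta_1)gZ.$$

It equals $(1-\beta_1^t)M^*+\ell_tE^*$, lies in $\Omega_{7/8}$ for all $t\ge1$, and converges to the fixed point $B^*=M^*+bE^*\in\Omega_{7b/8}$. Since $\beta_1-\gamma=(1-\gamma)(1-b)$, the Lipschitz constant of $\Phi$ on $\Omega_{7b/8}$ is at most

$$\gamma+(1-\gamma)\frac{1-b}{1-7b/8}<1.$$

Choose a ball about $B^*$ inside $\Omega_{7b/8}$, and a time after which the unperturbed accumulator stays within half its radius. Up to that time, local Lipschitz continuity keeps the perturbed accumulator within $O(\xi)$ of the unperturbed one. Afterwards, the contraction does the same for all small $\xi$. Thus $M_t$ changes by $O(\xi)$, uniformly in $t$, as long as the iterate stays in the half-space $\langle Z,X\rangle\ge1$.

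On the support of $Z$, the unperturbed statistics in (8) are bounded above and away from zero, and they also change by $O(\xi)$ uniformly in $t$. Hence $-\langle Z,P_t\odot M_t\rangle$ changes by $O(\xi)$. By the proof of Theorem 5.2, its unperturbed value is at least $\frac{17}4(1-\beta_1)r$ for every admissible $\epsilon_t$. For small $\xi$ it therefore remains at least $(1-\beta_1)r$, which also keeps the iterate in the half-space. ∎
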